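# Conditions for Exponential Convergence of Adaptive Importance Sampling with a Constant Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahamed, Borkar and Juneja estimate the expected total cost of a finite Markov chain by a stochastic approximation that revises one importance sampling weight per transition. For a small constant step-size $a$, they bound the limiting mean square error by $O(a)$. We give conditions under which the error instead tends to zero exponentially fast. Throughout, every sampled transition must be able to contribute cost, and the lower threshold on the weights must lie below the zero variance probabilities. With an upper threshold on the weights, convergence is global for small $a$. For chains without self-loops, the unmodified recursion is locally exponentially stable for every $a\in(0,1)$, at an explicit rate. Suppose further that costs are paid at termination, restarts have full support and the lower threshold is small enough. Then for every $a\in(0,1)$ the estimates almost surely either converge exponentially or tend to infinity. Capping them at any level above the true values gives exponential convergence almost surely and in mean square. The range of $a$ cannot include 1, and the mean square statement can fail without the cap.

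## 1 Introduction

This paper concerns the simulation of the expected cost that a finite Markov chain accumulates before it enters a terminal set. Overflow probabilities in queues and failure probabilities in reliability models are of this form. The problem admits a zero variance change of measure, which depends on the unknown answer and so has to be learnt.

One line of work learns it in batches of complete paths. Booth (1985) observed that this can converge exponentially. Kollman et al. (1999) and Baggerly, Cox and Picard (2000) proved it for sufficiently large batches (see also Desai and Glynn 2001). Ahamed, Borkar and Juneja (2006), henceforth ABJ, introduced the much lighter Adaptive Stochastic Approximation (ASA) algorithm. After each transition it revises one value estimate and one sampling weight. They showed convergence for square summable, non-summable step-sizes, and a limiting mean square error of $O(a)$ for a small constant step-size $a$. Their experiments were very accurate even at $a=0.7$, and they remarked that their bound says little in that range.

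ASA has since been carried over to decision processes by Frank, Mannor and Precup (2008) and Xu et al. (2021). The convergence theorem of the latter again uses square summable steps. General constant step-size theory describes convergence to a neighborhood of the solution and the fluctuations within it (e.g., Srikant and Ying 2019, Wang et al. 2026). Cheng and Weare (2024) obtain relative accuracy for rare events by least squares temporal differences, at the usual Monte Carlo rate. We know of no published proof that ASA converges at a constant step-size, or that it is stable at large ones.

We prove three results. All assume that every sampled transition can contribute cost, and that the lower threshold $\delta$ on the weights is below the zero variance probabilities.

1. If the weights also have an upper threshold, the mean square error is $O(\exp(-c\sum_{i<n}a_i))$ for non-increasing, non-summable step-sizes that are eventually small. This removes both the $O(a)$ term and square summability.
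2. If the chain has no self-loops, the solution is locally exponentially stable for **every** constant $a\in(0,1)$. The rate is explicit and depends on the chain only through the zero variance measure.
3. If in addition costs are paid at termination, restarts have full support and $\delta$ is small enough, then ASA with capped estimates converges exponentially for **every** $a\in(0,1)$ and **every** initial condition. Without the cap, the only alternative is divergence to infinity.

The second and third results are the main contribution. The limiting differential equation used by ABJ, following Borkar and Meyn (2000), is unavailable at large step-sizes. The batch arguments do not apply either, because the weights in a row of ASA date from different times. We use a Lyapunov function that includes the current position of the chain, together with a deterministic steering construction.

Section 2 sets up the problem and the algorithm, and Section 3 contains the theorems. Section 4 discusses the hypotheses, Section 5 gives a counterexample for the uncapped recursion, and Section 6 lists open questions. We write a.s. for almost surely, $\|\cdot\|$ for the Euclidean norm, and $C$ for finite constants that may change from line to line.

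## 2 Background and the Algorithm

### 2.1 Notation

The state space $S$ has $d$ elements and is split into interior states $I$ and terminal states $T$. For $x\in I$ and $y\in S$, let $p_{xy}$ be the transition probability and $g(x,y)\ge0$ the cost. An *edge* is a pair $(x,y)$ with $x\in I$ and $p_{xy}>0$. The value function vanishes on $T$ and solves
$$J^*(x)=\sum_y p_{xy}\,(g(x,y)+J^*(y)),\qquad x\in I. \tag{1}$$
The rows of $(p_{xy})$ need not sum to one. We require only that the entries are nonnegative and that the restriction to $I$ has spectral radius below one. A distribution $\mu$ on $I$ is used for restarts.

Two assumptions are always in force.

**(A1)** Along edges, $T$ can be reached from every interior state, and every interior state can be reached from the support of $\mu$.

**(A2)** $g(x,y)+J^*(y)>0$ on every edge.

Thus $J^*>0$ on $I$. The zero variance transition matrix $P^*$, given by
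$$p^*_{xy}=p_{xy}\,(g(x,y)+J^*(y))/J^*(x),$$
is positive on every edge. Let $p_0$ be its smallest value on an edge. Some results also use the following.

**(A3)** $p_{xx}=0$ for $x\in I$.

**(A4)** $g(x,y)=0$ for $y\in I$.

Hitting probabilities satisfy (A4). Section 4 explains how to rewrite any instance so that all four conditions hold.

### 2.2 The algorithm

Fix thresholds
$$0<\delta<p_0,\qquad 1<\Gamma\le\infty,\qquad \max_xJ^*(x)<B\le\infty.$$
The algorithm stores a finite estimate $J(x)\in(0,B]$ for each $x\in I$, with $J=0$ on $T$. It also stores a finite weight $m_{xy}\in[\delta,\Gamma]$ for each edge. The initial values are deterministic and otherwise arbitrary. The sampling matrix $P^{(n)}$ has entries $p^{(n)}_{xy}=m^{(n)}_{xy}/\sum_zm^{(n)}_{xz}$. Draw $x_0$ from $\mu$ and proceed as follows.

- If $x_n=x\in I$, draw $x_{n+1}=y$ from row $x$ of $P^{(n)}$. Change only the two entries
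$$J^{(n+1)}(x)=\min\Big\{(1-a_n)J^{(n)}(x)+a_n\big(g(x,y)+J^{(n)}(y)\big)\frac{p_{xy}}{p^{(n)}_{xy}},\ B\Big\}, \tag{2}$$
$$m^{(n+1)}_{xy}=\Big[\,p_{xy}\,\frac{g(x,y)+J^{(n+1)}(y)}{J^{(n+1)}(x)}\,\Big]_\delta^\Gamma , \tag{3}$$
where the brackets denote projection onto $[\delta,\Gamma]$.
- If $x_n\in T$, draw $x_{n+1}$ from $\mu$ and change nothing.

For $B=\Gamma=\infty$ this is the recursion defined by equations (4)–(5) of ABJ, with $m$ in place of their $\tilde p$. Their implementation notes also describe a variant that renormalizes the stored weights after each step. We do not analyze that variant. Each theorem below needs at most one of $B$ and $\Gamma$ to be finite.

## 3 Convergence Analysis

We work with relative errors. Put $j(x)=J(x)/J^*(x)$ on $I$ and $j=1$ on $T$, and define
$$e=j-1,\qquad k_{xy}=\frac{m_{xy}}{p^*_{xy}}-1,\qquad \mathcal E_n=\|e_n\|^2+\|k_n\|^2.$$
Both $\|J^{(n)}-J^*\|^2$ and $\|P^{(n)}-P^*\|^2$ are at most $C\mathcal E_n$. Also put
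$$\theta_{xy}=\frac{J^*(y)}{g(x,y)+J^*(y)}\in[0,1],\qquad \bar k_x=\sum_yp^*_{xy}k_{xy},\qquad B_x=\frac B{J^*(x)}>1.$$
With primes marking new values, the update along $(x,y)$ becomes
$$j'(x)=\min\Big\{(1-a_n)j(x)+a_n(1+\theta_{xy}e(y))\frac{1+\bar k_x}{1+k_{xy}},\ B_x\Big\},\qquad
m'_{xy}=\Big[p^*_{xy}\frac{1+\theta_{xy}e'(y)}{j'(x)}\Big]_\delta^\Gamma. \tag{4}$$
Every update fixes the point $e=0$, $k=0$, and no threshold is active near it. Let $\mathcal F_n$ denote the history up to time $n$.

### 3.1 Small and decreasing step-sizes

**Theorem 1** *Assume (A1)–(A2), $\Gamma<\infty$ and $B=\infty$. There are $a_*,c>0$, depending only on the problem, $\mu$, $\delta$ and $\Gamma$, with the following property. If $a_n\in(0,1)$ is non-increasing, $\sum_na_n=\infty$ and $\lim_na_n<a_*$, then for every initial condition*
$$E[\mathcal E_n]=O\big(\exp(-c\textstyle\sum_{i<n}a_i)\big),\qquad \mathcal E_n=O\big(\exp(-c\textstyle\sum_{i<n}a_i)\big)\quad\text{a.s.}$$

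**Proof** After discarding finitely many steps we may assume $a_n\le a_*$. Let $K=(p^*_{xy}\theta_{xy})_{x,y\in I}$, which has spectral radius below one by (A1). The vector $w=(\mathrm{Id}-K)^{-1}\mathbf 1$ satisfies $Kw\le(1-\gamma)w$ with $\gamma=1/\max_xw(x)$. As in Tsitsiklis (1994) and ABJ, we use the norm $\|v\|_w=\max_x|v(x)|/w(x)$.

Let $\Pi_n$ be the projection on coordinate $x_n$, with $\Pi_n=0$ if $x_n\in T$. By (4),
$$e_{n+1}=A_ne_n+a_n\xi_{n+1},\qquad A_n=\mathrm{Id}-a_n\Pi_n(\mathrm{Id}-K).$$
At a restart $\xi_{n+1}=0$. On a transition $(x,y)$, its only nonzero coordinate is
$$(1+\theta_{xy}e(y))\frac{1+\bar k_x}{1+k_{xy}}-1-(Ke)(x).$$
This has conditional mean zero. Since the weights lie in $[\delta,\Gamma]$, we have $\|\xi_{n+1}\|^2\le C\mathcal E_n$. The revised $k_{xy}$ is a bounded function of $e_{n+1}$ that is smooth near zero and vanishes there. Hence
$$|k'_{xy}|\le C\|e_{n+1}\|. \tag{5}$$

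Every edge has sampling probability at least $\delta/(d\Gamma)$. So there are an integer $r$ and $\eta>0$ such that any window of $r$ steps uses all edges with conditional probability at least $\eta$.

Fix $H\ge1$. Cut time into blocks $[s,t)$, each made of two halves $[s,s')$ and $[s',t)$ on which the step-sizes sum to a number in $[H,H+1]$. Condition on $\mathcal F_s$. The constants below do not depend on $H$ or $a_*$.

Let $\Phi_n=A_{n-1}\cdots A_s$. Each $A_n$ is nonnegative and $A_nw\le w$. If $0\le v\le w$, the coordinate of $v$ revised by $A_n$ becomes at most $(1-\gamma a_n)w(x_n)$. The product over a window that uses all edges and ends at time $n$ therefore has $w$-norm at most $1-\gamma a_n$. Monotonicity of the step-sizes gives
$$E\|\Phi_{s'}\|_w^2\le\prod_{1\le i\le (s'-s)/r}(1-\eta\gamma a_{s+ir})\le\epsilon_H,\qquad \epsilon_H=\exp(1-\eta\gamma H/r).$$
The second half has at least $H$ steps, so it misses some edge with probability at most $\epsilon_H$.

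Set $M_n=\sum_{i=s}^{n-1}a_i\xi_{i+1}$ and $M^*=\max_{s\le n\le t}\|M_n\|$. From
$$e_{n+1}-M_{n+1}=A_n(e_n-M_n)+(A_n-\mathrm{Id})M_n$$
we obtain $\|e_n-\Phi_ne_s\|\le CHM^*$ on the block. With (5), this yields
$$\max_{s\le n\le t}\mathcal E_n\le C\big(\mathcal E_s+H^2(M^*)^2\big). \tag{6}$$
By Doob's inequality,
$$E(M^*)^2\le Ca_*H\big(\mathcal E_s+H^2E(M^*)^2\big).$$
The left side is finite because a block has finitely many possible paths. If $a_*H^3$ is small, it follows that $E(M^*)^2\le Ca_*H\mathcal E_s$.

When the second half uses every edge, (5) gives $\mathcal E_t\le C(\|\Phi_{s'}\|_w^2\mathcal E_s+H^2(M^*)^2)$. Otherwise we use (6). Thus
$$E[\mathcal E_t\mid\mathcal F_s]\le C(\epsilon_H+a_*H^3)\,\mathcal E_s.$$
Choose $H$ and then $a_*$ to make this factor at most $1/2$. By (6), the maximum of $\mathcal E_n$ over block $i$ has mean $O(2^{-i})$. By the Borel–Cantelli lemma it is a.s. $O(2^{-i/2})$. Both claims follow with $c=(\log2)/(4H+4)$. □

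### 3.2 Local convergence for every step-size

From now on $a_n=a\in(0,1)$. Consider the chain that moves according to $P^*$ and restarts from $\mu$. Let $L$ be an integer such that, from every starting state, the following event has probability at least $1/2$:
$$G=\{\text{for some }\tau\le L,\ x_\tau\in T\text{ and every edge has been used by time }\tau\}.$$
Such an $L$ exists by (A1). Put
$$\kappa=\frac{a(1-a)^2}{16\,dL}.$$

**Theorem 2** *Assume (A1)–(A3) and $a\in(0,1)$. The thresholds $B$ and $\Gamma$ may be finite or infinite. There is a $C$, independent of the initial condition, such that*
$$P(\mathcal E_n\to0)\ge1-C\mathcal E_0.$$
*Moreover, a.s. on the event $\{\mathcal E_n\to0\}$,*
$$\limsup_{n\to\infty}\frac1n\log\mathcal E_n\le-\frac{a(1-a)^2}{16\,dL^2}. \tag{7}$$

The proof rests on the function
$$V_n=\frac1a\|e_n\|^2-e_n(x_n)^2+\frac{1+a}{2(1-a)}\|k_n\|^2.$$
Since $a<1$, it lies between two positive multiples of $\mathcal E_n$. Charging for outdated table entries is familiar from SAGA (Defazio, Bach and Lacoste-Julien 2014). The middle term gives a pathwise version of the Dirichlet form identity for temporal differences (see Ollivier 2018). Together they produce a cancellation that holds for every $a$.

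**Lemma 1** *Under the hypotheses of Theorem 2, for each $\kappa'\in(0,\kappa)$ there is $\varepsilon>0$ such that $V_n\le\varepsilon$ implies*
$$E[V_{n+L}\mid\mathcal F_n]\le(1-\kappa')V_n,\qquad \max_{0\le i\le L}V_{n+i}\le CV_n.$$

**Proof** Take $n=0$. We first treat the linearized system, in which transitions follow $P^*$ and (4) is replaced by its linearization at the solution. For a transition $(x,y)$, abbreviate $\theta=\theta_{xy}$ and $k=k_{xy}$, and set
$$D=\theta e(y)-e(x),\qquad h=k-\bar k_x.$$
Because $y\ne x$, the linearized update is
$$e'(x)=e(x)+a(D-h),\qquad k'=(1-a)D+ah,$$
and
$$V'-V=2e(x)(D-h)+a(D-h)^2+e(x)^2-e(y)^2+\frac{1+a}{2(1-a)}(k'^2-k^2).$$
Insert the identities
$$2e(x)D+e(x)^2=\theta^2e(y)^2-D^2,\qquad a(D-h)^2=D^2+\frac{ah^2-k'^2}{1-a}.$$
The terms in $D^2$ cancel, leaving
$$V'-V=-(1-\theta^2)e(y)^2-2e(x)h+\frac a{1-a}(h^2-k^2)-\frac{k^2+k'^2}2. \tag{8}$$

Average over $y$ with probabilities $p^*_{xy}$. Then $Eh=0$ and $Eh^2\le Ek^2$. Also $(1-a)^2D^2=(k'-ah)^2\le2(k'^2+h^2)$. Therefore
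$$E[V'-V]\le-\tfrac12E[k^2+k'^2]\le-E\Big[\frac{k^2}4+\frac{(1-a)^2D^2}8\Big]. \tag{9}$$
A restart cannot increase $V$, so (9) holds there too if we set $D=k=0$.

On $G$, the first use of each edge meets its initial weight. The terms $k^2$ over the first $L$ steps therefore sum to at least $\|k_0\|^2$. Next, whenever $x_i\in I$,
$$|e_i(x_i)|\le|e_{i+1}(x_{i+1})|+|D_i|.$$
Iterate this from the first visit to a state $x$ until the next visit to $T$, where $e$ vanishes. On $G$ we get $|e_0(x)|\le\sum_{i<L}|D_i|$ for every $x$, and hence $\sum_{i<L}D_i^2\ge\|e_0\|^2/(dL)$. Summing (9) gives
$$EV_L\le V_0-\frac{\|k_0\|^2}8-\frac{(1-a)^2\|e_0\|^2}{16\,dL}\le(1-\kappa)V_0.$$

Now return to the true recursion, which is smooth near the solution. There are finitely many paths of $L$ steps. Along each, the true errors $(e,k)$ are $O(V_0^{1/2})$ and differ from the linearized ones by $O(V_0)$. The true probability of the path is its probability under $P^*$ times $1+O(V_0^{1/2})$. So $EV_L\le(1-\kappa)V_0+CV_0^{3/2}$ for small $V_0$, and both claims follow. □

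**Proof of Theorem 2** Fix $\kappa'$ and $\varepsilon$ as in Lemma 1, and let $\sigma=\inf\{i:V_{iL}>\varepsilon\}$. The process $V_{(i\wedge\sigma)L}$ is a nonnegative supermartingale, so
$$P(\sigma<\infty\mid\mathcal F_0)\le V_0/\varepsilon. \tag{10}$$
The process $(1-\kappa')^{-i}V_{iL}\mathbf 1\{\sigma>i\}$ is also a nonnegative supermartingale, and hence is a.s. bounded. Thus $V_n=O((1-\kappa')^{n/L})$ a.s. on $\{\sigma=\infty\}$. This proves the first claim.

Apply the same argument starting from each multiple of $L$. On $\{\mathcal E_n\to0\}$, one of the resulting exit times is infinite. Letting $\kappa'$ increase to $\kappa$ along a sequence gives (7). □

### 3.3 Global convergence for every step-size

**Theorem 3** *Assume (A1)–(A4), $\mu(x)>0$ for all $x\in I$, $\delta<p_0^{\,d}$ and $\Gamma=\infty$. Let $a\in(0,1)$ and the initial condition be arbitrary.*

*(i) If $B<\infty$, then $E[\mathcal E_n]\le C\rho^n$ for some $C<\infty$ and $\rho<1$, and (7) holds a.s.*

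*(ii) If $B=\infty$, then a.s. either (7) holds or $\|J^{(n)}\|\to\infty$.*

Like Kollman et al. (1999), we combine local contraction with repeated chances of entering the region where it applies. Here those chances cannot come from a law of large numbers. We instead exhibit a path of the chain that steers the recursion to the solution, in the spirit of the control models of Meyn and Tweedie (1993, Chapter 7). The hypotheses of Theorem 3 hold for the rest of this section.

Write $\ell_{xy}=p^*_{xy}/m_{xy}$ and $Z_x=\sum_ym_{xy}$. By (A4), the update (4) reads
$$j'(x)=\min\{(1-a)j(x)+aZ_x\ell_{xy}\,j(y),\ B_x\}, \tag{11}$$
$$\ell'_{xy}=\min\Big\{(1-a)\frac{j(x)}{j(y)}+aZ_x\ell_{xy},\ \frac{B_x}{j(y)},\ \frac{p^*_{xy}}\delta\Big\}. \tag{12}$$
Since $Z_x\ell_{xy}\ge p^*_{xy}$,
$$j'(x)\ge\min\{ap_0\,j(y),1\},\qquad m'_{xy}\le\max\{1/a,\ j(y)/B_x\}. \tag{13}$$
In particular, the weights stay bounded along all paths, whether $B$ is finite or not.

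We argue by induction over *subproblems*. For nonempty $U\subset I$, let $\partial U$ be the set of states outside $U$ entered by an edge from $U$. It is nonempty by (A1). Fix positive boundary values $j(b)$ for $b\in\partial U$.

- A *configuration* lists $j(x)\in(0,B_x]$ and the weights $m_{xy}\ge\delta$ for all $x\in U$.
- An *episode* is a path that starts anywhere in $U$ and stops on leaving $U$. It acts continuously on configurations by (11)–(12).
- A configuration is *accessible* from another if it is a limit of configurations obtained from the latter by finitely many episodes.

By continuity, accessibility is transitive. The set accessible from a given configuration is closed, and its weights are bounded by (13).

Let $(x,b)$ be an edge with $x\in U$ and $b\in\partial U$. We say that $x$ is *parked on $b$* if the update along $(x,b)$ changes nothing. In that case any episode of $U\setminus\{x\}$ that ends at $x$ can be extended through $(x,b)$ without further effect. So $U\setminus\{x\}$ can be steered as a subproblem in its own right, with $j(x)$ as a boundary value.

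**Lemma 2** *Repeating the episode $(x,b)$ changes only $j(x)$ and $m_{xb}$, and converges to a configuration with $x$ parked on $b$. Whenever $x$ is parked on $b$ with $j(x)=\lambda$:*

*(a) $Z_x\ge1$ and $\min\{p_0\,j(b),1\}\le\lambda\le Z_x\,j(b)/\delta$;*

*(b) if $\ell_{xy}\ge1$ for all edges $(x,y)$ with $y\ne b$, then $\lambda\le j(b)$;*

*(c) if $\lambda\le j(b)\le1$, then $Z_x=1$.*

**Proof** Let $u=p^*_{xb}\,j(b)$ and $R=Z_x-m_{xb}$. After one update, $u/m_{xb}=\min\{j(x),u/\delta\}$. From then on $j(x)$ evolves under
$$f(z)=\min\big\{(1-a)z+au+aR\min\{z,u/\delta\},\ B_x\big\}.$$
This map is continuous and non-decreasing, with $f(0)>0$ and $f(z)<z$ for large $z$. Its iterates converge monotonically to a positive fixed point, and $m_{xb}$ converges with them.

At a parked configuration,
$$\lambda\le u+R\min\{\lambda,u/\delta\}=Z_x\min\{\lambda,u/\delta\},$$
with equality unless $\lambda=B_x$. This gives (a). In (b) we have $R\le1-p^*_{xb}$, so $\lambda\le u+R\lambda$ gives $\lambda\le j(b)$. In (c) we have $\lambda<B_x$ and $\lambda<u/\delta$, so $\lambda=Z_x\lambda$. □

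Given a subproblem, choose $b\in\partial U$ with the largest boundary value, and choose $x\in U$ with an edge to $b$. Let $W$ be the set of $y\in U\setminus\{x\}$ from which every path leaving $U$ passes through $x$. If $W$ is nonempty, then $\partial W=\{x\}$, so $W$ too can be steered separately while $x$ is parked.

**Lemma 3** *Suppose all boundary values are at least $\beta\in(0,1]$. From every configuration one can access a configuration in which $x$ is parked on $b$,*
$$p_0^{|U|}\beta\le j\le j(b)\ \text{ on }U,\qquad \ell_{xy}\ge1\ \text{ for every edge }(x,y)\text{ with }y\in W.$$

**Proof** We use induction on $|U|$, omitting any step that concerns an empty set. Call a configuration *tidy* if $x$ is parked on $b$ and, with $\lambda=j(x)$,
$$p_0^{|U|}\beta\le j\le\max\{\lambda,j(b)\}\ \text{ on }U,\qquad j\le\lambda\ \text{ on }W.$$
From any configuration we can access a tidy one without changing $m_{xy}$ for $y\ne b$. To do so, park $x$, which gives $\lambda\ge p_0\beta$. Then apply the induction hypothesis, with $p_0\beta$ in place of $\beta$, first to $U\setminus\{x\}$ and then to $W$.

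By Lemma 2(a) and the bound on the weights, the accessible tidy configurations form a nonempty compact set. Choose one that minimizes
$$\Psi=\sum_{y\ne b}(1-\ell_{xy})^+,$$
where the sum is over successors of $x$.

Suppose some successor $y\ne b$ has both $\ell_{xy}<1$ and $j(y)\le\lambda$. Run an episode that begins with $(x,y)$ and, should it return to $x$, leaves through $b$. We have $Z_x\ge1$, and the last two terms in (12) are at least one. Hence
$$\ell'_{xy}\ge1-a+a\ell_{xy}>\ell_{xy}.$$
Tidying again gives a smaller $\Psi$, a contradiction. So there is no such $y$.

It follows that $\ell_{xy}\ge1$ for successors $y\in W$. If $\lambda>j(b)$, then every successor has $j(y)\le\lambda$, so $\ell_{xy}\ge1$ for all $y\ne b$. This contradicts Lemma 2(b). Hence $\lambda\le j(b)$. □

The next lemma will let us correct one row while the values at its successors are held fixed.

**Lemma 4** *Let $F$ be a finite nonempty index set. Let $\pi_y>0$ and $R\ge0$ satisfy $R+\sum_{y\in F}\pi_y=1$, and let $c_0,c_y\in(1,\infty]$. On positive vectors $(v_0,(v_y)_{y\in F})$, put $Z=R+\sum_y\pi_y/v_y$ and define move $y$ by*
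$$v_0'=\min\{(1-a)v_0+aZv_y,\ c_0\},\qquad v_y'=\min\{v_0',c_y\},$$
*leaving the other coordinates unchanged. Under these moves, $(1,\dots,1)$ is accessible from every vector.*

**Proof** Let $[\alpha,\omega]$ be the smallest interval containing 1 and all coordinates, and suppose $\alpha<\omega$. If $Z>1$, or if $Z=1$ and $v_0\ge1$, choose $y\in F$ with minimal $v_y$. Otherwise choose $y\in F$ with maximal $v_y$. Since $Z$ is a convex combination of 1 and the reciprocals $1/v_z$, $z\in F$, one of four cases occurs:

- $Z>1$, and then $v_y<Zv_y\le1$.
- $Z<1$, and then $1\le Zv_y<v_y$.
- $Z=1$ and some $v_z\ne1$ with $z\in F$. Then either $v_y<1\le v_0$ or $v_0<1<v_y$.
- $v_z=1$ for all $z\in F$, and then $Zv_y=1$.

In each case $(1-a)v_0+aZv_y$ lies in $(\alpha,\omega)\cup\{1\}$. So do $v_0'$ and $v_y'$, because the caps exceed one.

Call a coordinate *extreme* if it lies in $\{\alpha,\omega\}\setminus\{1\}$. The move creates no extreme coordinate, and we claim that it removes one. This is clear if $v_0$ is extreme. If not, every endpoint other than 1 is attained in $F$. The chosen $v_y$ is then a minimum below 1 or a maximum above 1, so it is extreme.

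Finitely many moves therefore shrink the interval strictly. The accessible vectors with all coordinates in the original interval form a compact set. A vector in this set whose interval has minimal length must be $(1,\dots,1)$. □

For a subproblem, let $\varphi(y)$ be the expected boundary value at the exit from $U$, under $P^*$ and starting from $y$. The *solved* configuration is
$$j(y)=\varphi(y),\qquad m_{yz}=p^*_{yz}\,\varphi(z)/\varphi(y),\qquad y\in U.$$
Under the hypotheses of the next lemma it respects the thresholds, and every update leaves it unchanged.

**Lemma 5** *If the boundary values lie in $[\beta,1]$ and $\delta<p_0^{|U|+1}\beta$, the solved configuration is accessible from every configuration.*

**Proof** We again use induction on $|U|$. Keep $x$, $b$ and $W$ as above. Let $F$ be the set of successors of $x$ outside $W$, so that $b\in F$, and let $p_F=\sum_{y\in F}p^*_{xy}$.

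Call a configuration *ready* if $x$ is parked on $b$ at a value $\lambda\in[p_0\beta,1]$, $Z_x=1$, and $\ell_{xy}\ge1$ for all successors $y\in W$. Lemmas 2 and 3 show that a ready configuration is accessible. From it we carry out a round of three steps.

*Step 1.* Solve the subproblem $U\setminus\{x\}$. The induction hypothesis applies with $p_0\beta$ in place of $\beta$. The values become
$$\varphi_\lambda(y)=\varphi(y)+\psi(y)(\lambda-\varphi(x))\in[p_0\beta,1],$$
where $\psi(y)$ is the probability under $P^*$ of reaching $x$ before leaving $U$. We have $\varphi_\lambda=\lambda$ on $W$ and $\psi=0$ on $\partial U$.

*Step 2.* If $x$ has successors in $W$, take the next one, $y$, in a fixed cyclic order. Run an episode that follows $(x,y)$, returns to $x$ inside $W$, and leaves through $b$. Since $j(y)=j(x)$ and $Z_x=1$ at its start, (12) gives
$$0\le\ell'_{xy}-1\le a(\ell_{xy}-1). \tag{14}$$
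Only the data at $x$ and in $W$ are altered.

*Step 3.* Let $R=\sum_{y\in W}m_{xy}$, so that $R\le1-p_F$. Put
$$\lambda^+=\frac1{1-R}\sum_{y\in F}p^*_{xy}\varphi_\lambda(y),\qquad \pi_y=\frac{p^*_{xy}\varphi_\lambda(y)}{\lambda^+}\quad(y\in F).$$
Then $\lambda^+\le1$, and the term $y=b$ gives $\lambda^+\ge p_0\beta$. Also $\pi_y\ge p_0^2\beta>\delta$.

For each $y\in F$ there is an episode that starts with $(x,y)$ and afterwards avoids $x$, and hence avoids $W$. Only its first update has any effect, since the others involve only data unchanged since Step 1. In the variables
$$v_0=j(x)/\lambda^+,\qquad v_y=\pi_y/m_{xy},$$
this episode is move $y$ of Lemma 4, with $c_0=B_x/\lambda^+$ and $c_y=\pi_y/\delta$. We can therefore access the configuration with $j(x)=\lambda^+$ and $m_{xy}=\pi_y$ for $y\in F$. It is ready, with value $\lambda^+$.

Repeat these rounds, and let $\lambda_i$ be the value at the start of round $i$. By (14), $m_{xy}\to p^*_{xy}$ for successors $y\in W$, so $1-R\to p_F$. Since $\varphi=\varphi(x)$ on $W$, we have $p_F\varphi(x)=\sum_{y\in F}p^*_{xy}\varphi(y)$. Consequently
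$$\lambda_{i+1}-\varphi(x)=\bar\psi\,(\lambda_i-\varphi(x))+o(1),\qquad\bar\psi=\frac1{p_F}\sum_{y\in F}p^*_{xy}\psi(y).$$
Here $\bar\psi<1$ because $\psi(b)=0$. Thus $\lambda_i\to\varphi(x)$, and the configurations at the end of Step 1 converge to the solved one. □

**Proof of Theorem 3** Take $\varepsilon$ from Lemma 1 with $\kappa'=\kappa/2$. Choose an open neighborhood $\mathcal N$ of the configuration $e=0$, $k=0$ so small that, from $\mathcal N$ and any position of the chain, $V\le\varepsilon/2$ now and for the next $L$ steps.

The weights are bounded and $\mu$ has full support. So every edge and every restart has conditional probability at least some $q>0$.

Fix $Q<\infty$, and suppose $\max_xj_n(x)\le Q$. Fix a forest of shortest paths to $T$. Let the chain follow it to $T$, and then run one episode along it from each interior state, in order of increasing distance from $T$. By (13) and induction on that distance, we end with $j\ge(ap_0)^d$ everywhere. This takes a bounded number of steps, and each multiplies $\max_{y\in S}j(y)$ by at most $1/q$. The resulting configuration therefore lies in a compact set that does not depend on $n$.

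Apply Lemma 5 with $U=I$ and $\beta=1$, noting that $|I|+1\le d$. Each point of the compact set is carried into $\mathcal N$ by finitely many episodes. The same episodes work on a neighborhood of that point. A finite cover gives an integer $N$, which we take to be a multiple of $L$, and an $\eta>0$ such that
$$P(\mathcal N\text{ is visited during }[n,n+N]\mid\mathcal F_n)\ge\eta\quad\text{on }\{\max_xj_n(x)\le Q\}. \tag{15}$$

For (ii), (10) and (15) show that the conditional probability of convergence, given $\mathcal F_n$, is at least $\eta/2$ whenever $\max_xj_n(x)\le Q$. By Lévy's zero-one law, convergence holds a.s. on the event that this inequality holds infinitely often. Take the union over integers $Q$ and apply Theorem 2.

For (i), take $Q=\max_xB_x$, so that (15) always applies. Set $Y_n=\min\{V_n/\varepsilon,1\}$. Lemma 1 and the bound $Y\le1$ show that $(Y_{n+iL})_{i\ge0}$ is a supermartingale for each $n$.

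If $V_n\le\varepsilon$, Lemma 1 now gives $E[Y_{n+N}\mid\mathcal F_n]\le(1-\kappa/2)Y_n$. If $V_n>\varepsilon$, then $Y_n=1$. In that case, with conditional probability at least $\eta$, we have $Y_{n+iL}\le1/2$ for some $i\le N/L$. Optional stopping gives $E[Y_{n+N}\mid\mathcal F_n]\le1-\eta/2$. In both cases,
$$E[Y_{n+N}\mid\mathcal F_n]\le\big(1-\tfrac12\min\{\kappa,\eta\}\big)Y_n.$$
As $\mathcal E_n$ is bounded, $\mathcal E_n\le CY_n$, and the mean square bound follows. That bound is summable, so $\mathcal E_n\to0$ a.s., and Theorem 2 gives (7). □

## 4 Discussion and Extensions

1. **The range of step-sizes:** Theorems 2 and 3 fail at $a=1$. Assume (A3) and $B=\Gamma=\infty$, and let each row of initial weights sum to one. Then (2) and (3) give $m'_{xy}=p^{(n)}_{xy}=m_{xy}$. So $P^{(n)}=P^{(0)}$ forever, however close $P^{(0)}$ is to $P^*$. With a single interior state and two terminal edges the estimates also stay bounded, so a large finite cap changes nothing.

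2. **Transitions that carry no cost:** Some condition like (A2) is unavoidable. Suppose an edge from $x$ into $T$ has zero cost and keeps the weight $\delta$. It is used infinitely often, and each use multiplies $J(x)$ by $1-a$. At a constant step-size, $J^{(n)}(x)$ then cannot converge to a positive limit. Deleting such edges leaves (1) unchanged.

3. **The thresholds:** The analysis of ABJ uses a constant bound on the one-step likelihood ratio. The lower threshold alone gives a bound of order $1/(a\delta)$, since weights may reach order $1/a$. The role of $\Gamma$ in Theorem 1 is to supply a bound that does not involve $a$. Note that $a_*$ depends on $\delta$, whereas ABJ let $\delta$ shrink with $a$. Theorems 2 and 3 impose no relation between the two. For probabilities, any $B>1$ is a valid cap.

4. **Convergence rate:** The exponent in (7) does not involve the size of $J^*$. Take a random walk on $\{0,\dots,N\}$ that steps up with fixed probability $\nu<1/2$ and down otherwise. Let $J^*$ be the probability of reaching $N$ before 0, delete the edge $(1,0)$, and restart at 1. Under $P^*$, up steps have probability at least $1-\nu$, and down steps from states $x\ge2$ have probability at least $\nu(1-\nu)$. An episode thus has mean length $O(N)$ and uses any given edge with probability bounded below. So we may take $L=O(N\log N)$. The rate in (7) is then at least of order $N^{-3}(\log N)^{-2}$, although $J^*(1)$ is exponentially small. This concerns the asymptotic rate on the event of convergence, and says nothing about the length of the transient.

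5. **Other costs:** Any instance of (1), including a mean hitting time or a discounted cost, can be rewritten to satisfy (A1)–(A4).
   - Compute $\bar g(x)=\sum_yp_{xy}g(x,y)$. Delete the states from which no state with $\bar g>0$ can be reached, since $J^*$ vanishes there.
   - Set all interior costs to zero. Replace the edges from $x$ into $T$ by a single edge with $p_{xy}g(x,y)=\bar g(x)$, or by none if $\bar g(x)=0$.
   - Remove each self-loop and divide its row by $1-p_{xx}$. Take $\mu$ uniform.

   These operations preserve $J^*$ and do not require knowing it. Theorem 3 then applies to ASA run on the rewritten instance, whose zero variance measure generally differs from the original one.

## 5 A Counterexample Without the Cap

The mean square bound of Theorem 3(i) does not extend to $B=\infty$.

**Proposition 1** *Let $I=\{0,1,2\}$ and $T=\{3\}$, with $p_{01}=p_{02}=p_{03}=1/3$ and $p_{10}=p_{20}=1$. Let $g(0,3)=1$ be the only nonzero cost, let $\mu$ be uniform, and let $B=\Gamma=\infty$. Start from $J^{(0)}=J^*=1$ on $I$ and $(m_{01},m_{02},m_{03})=(1-2\delta,\delta,\delta)$. For every $a\in(0,1)$ and all sufficiently small $\delta$, depending on $a$,*
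$$\sup_nE\|J^{(n)}\|^2=\infty.$$

**Proof** Write $J_i=J(i)$, $m_i=m_{0i}$ and $q_i=m_i/(m_1+m_2+m_3)$. For $i=1,2$, *lap $i$* is the path $0\to i\to0$. It has probability $q_i$ and performs
$$J_0'=(1-a)J_0+\frac{aJ_i}{3q_i},\qquad m_i'=\max\Big\{\frac{J_i}{3J_0'},\delta\Big\},\qquad J_i'=(1-a)J_i+aJ_0'.$$
The weights $m_i$ never exceed $1/a$. Below, $\asymp$ means equality up to positive factors depending only on $a$.

Say the system is *primed for 1 at level $H$* if the chain is at 0 and
$$J_2=H,\quad\max\{J_0,J_1\}\le H/\delta,\quad J_1\ge aJ_0,\quad m_1\ge\sqrt\delta,\quad m_2=m_3=\delta.$$
Define *primed for 2* symmetrically. With probability $1/3$, the system starts primed for 1 at level 1.

In a state primed for 1 we have $q_1\ge1-2\sqrt\delta\ge1/2$. Lap 1 gives $1/m_1'\le3/a+2\le5/a$, and multiplies $\max\{J_0,J_1\}$ by at most $1-a^2/3$. For small $\delta$ the system therefore stays primed. Prescribe $\lceil6a^{-2}\log(1/\delta)\rceil$ such laps. For small $\delta$ this has probability at least $1/2$, and it leaves $J_0,J_1\le\delta H$ and $m_1\asymp1$. Then prescribe three more laps.

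- Lap 2 has probability $\asymp\delta$. It gives $J_0,J_2\asymp H/\delta$ and $m_2\asymp\delta$.
- Lap 1 has probability $\asymp1$. It keeps $J_0\asymp H/\delta$, so $J_1/J_0'=O(\delta^2)$ and $m_1$ drops to $\delta$. Afterwards $J_1\asymp H/\delta$.
- Lap 2 now has probability $\asymp1$, as all three weights are $\asymp\delta$. It gives $J_0,J_2\asymp H/\delta$, $m_2\asymp1$ and $J_2\ge aJ_0$.

The system is now primed for 2. The whole cycle has a fixed length. For some $c=c(a)>0$, it has probability at least $c\delta$ and multiplies the level by at least $c/\delta$. At the time when $i$ cycles would be complete, the second moment is therefore at least $\frac13(c^3/\delta)^i$. This is unbounded once $\delta<c^3$. □

## 6 Conclusion

Under the conditions stated above, ASA with a constant step-size reaches the zero variance solution exponentially fast, with no residual error. For chains without self-loops, local stability holds on the whole interval $0<a<1$. With terminal costs, full-support restarts, a small lower threshold and a cap on the estimates, convergence is global on that interval.

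Three questions remain open. We have not proved global convergence at large step-sizes when restarts are confined to one state, as in the experiments of ABJ. We have not decided whether the divergent alternative in Theorem 3(ii) can have positive probability. Finally, the compactness argument behind (15) gives no useful bound on the transient, which would be needed to turn (7) into a bound on total simulation effort.
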